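# A short proof of consistency for the Bayesian *m* out of *n* bootstrap under regular variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishwaran, James and Zarepour introduced a bootstrap in which $n$ i.i.d. observations receive independent gamma weights with shape parameter $\lambda m/n$. When $m\to\infty$ and $m/n\to0$, it is consistent in probability for the point process of a regularly varying sample, and for the mean in the domain of attraction of a stable law with index $1<\alpha<2$. We derive both theorems from one computation. The conditional Laplace functional and the conditional characteristic function of the weighted data are products of i.i.d. factors in the unit disc, and a single gamma integral controls the first two moments of such a product. No truncation and no limit theorem for triangular arrays is needed.

*MSC:* primary 60G55, 60F05; secondary 62G09

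*Keywords:* Bayesian bootstrap; Gamma weights; Regular variation; Point process; Stable law

## 1. Introduction

The bootstrap of Efron (1979) is inconsistent for the mean of observations attracted to a non-Gaussian stable law. Athreya (1987) and Knight (1989) showed that the bootstrap distribution then remains random in the limit. Drawing only $m=\mathrm o(n)$ observations restores consistency. See Arcones and Giné (1989) for the mean, Zarepour and Knight (1999) for point processes, and Bickel et al. (1997) for a general account. For the mean, conditions on more general weights were given by del Barrio and Matrán (2000).

Ishwaran, James and Zarepour (2009), henceforth IJZ, carried this idea over to the Bayesian bootstrap of Rubin (1981). They keep every observation and let the shape parameter of the gamma weights tend to zero. Their main results are consistency for the mean (their Theorem 3.1) and for the point process (their Theorem 4.1).

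Each of their proofs goes through a limit theorem for triangular arrays, applied given the data. For the point process, they prove a Poisson convergence criterion for non-identically distributed arrays, and then estimate the mean and variance of sums of conditional tail probabilities. For the mean, they invoke the general central limit theorem, which also calls for an estimate of truncated variances.

In this paper we prove both theorems by working directly with the conditional transform. The key observation is that
$$|1-w|^2\le 2\operatorname{Re}(1-w)\qquad\text{for } |w|\le1. \tag{1.1}$$
Because of (1.1), the function that determines the mean of the transform also bounds its variance. One application of dominated convergence then deals with both moments, and with both theorems (Proposition 4.1). The outside results we use are textbook facts: Potter's bound, the continuity theorems for characteristic functions and Laplace functionals, and the regular variation of tails in a stable domain of attraction.

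Several ingredients come from earlier work. The gamma integral that produces the constant $\Gamma(\alpha)$, and the use of the exponent $\alpha/2$ in a variance bound, are in IJZ. The dominated convergence step is the usual proof of the lemma of Breiman (1965). Proving a conditional limit theorem through two unconditional moments goes back to Hoeffding (1952); see Bücher and Kojadinovic (2019). Inequality (1.1) is familiar from the theory of characteristic functions. Our contribution is to combine these so that the array theorems and their conditions drop out. The two theorems are numbered as in IJZ.

## 2. The bootstrap scheme and conditional convergence

Let $X=(X_i)_{i\ge1}$ be i.i.d. random vectors in $\mathbb R^d$. Throughout, $\lambda>0$ is fixed and $m=m(n)>0$ satisfies
$$m\to\infty,\qquad \theta:=\lambda m/n\to0 .$$
The weights $Z_{1,n},\dots,Z_{n,n}$ are i.i.d. and independent of $X$, with the gamma density
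$$\frac{\theta}{\Gamma(1+\theta)}\,z^{\theta-1}\mathrm e^{-z},\qquad z>0. \tag{2.1}$$
Their sum $S_n$ has mean and variance $\lambda m$.

For random elements $T_n,T$ of a Polish space, we write $\mathscr L(T_n|X)\xrightarrow{\mathrm P}\mathscr L(T)$ if $E(G(T_n)|X)\to EG(T)$ in probability for every bounded continuous $G$. Equivalently, the bounded Lipschitz distance between the two laws tends to zero in probability (Bücher and Kojadinovic, 2019, Lemma 2.5).

Call a class $\mathscr G$ of bounded continuous functions *convergence determining* if $Eg(T_n)\to Eg(T)$ for all $g\in\mathscr G$ implies $T_n\to_{\mathrm d}T$. On $\mathbb R$, the functions $x\mapsto \mathrm e^{\mathrm ivx}$ form such a class. On the Radon point measures over $\mathbb E=[-\infty,\infty]^d\setminus\{0\}$, with the vague topology, so do the functions $N\mapsto \mathrm e^{-N(f)}$, where $f\ge0$ is continuous with compact support (Resnick, 1987, Proposition 3.19). The following routine lemma shows that the same classes serve for conditional laws.

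**Lemma 2.1.** *If $\mathscr G$ is convergence determining and $E(g(T_n)|X)\to Eg(T)$ in $L^1$ for every $g\in\mathscr G$, then $\mathscr L(T_n|X)\xrightarrow{\mathrm P}\mathscr L(T)$.*

**Proof.** Otherwise there are a real bounded continuous $G$, an $\varepsilon>0$, and a subsequence along which $A_n=\{E(G(T_n)|X)>EG(T)+\varepsilon\}$ has probability at least $\varepsilon$. Along this subsequence, for $g\in\mathscr G$,
$$|E(g(T_n)|A_n)-Eg(T)|\le\varepsilon^{-1}E\big|E(g(T_n)|X)-Eg(T)\big|\to0 .$$
Hence $\mathscr L(T_n|A_n)\to\mathscr L(T)$ weakly, which contradicts $E(G(T_n)|A_n)\ge EG(T)+\varepsilon$. □

## 3. Heavy-tailed observations

Put $H(t)=P(|X_1|>t)$. Our basic assumption is that, for some $\alpha>0$ and positive constants $a_n$,
$$H\text{ is regularly varying with index }-\alpha,\qquad nH(a_n)\to1. \tag{3.1}$$
The bootstrap is normalized by
$$a_{m,n}=(\lambda\Gamma(\alpha))^{1/\alpha}a_m,$$
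where $a_m$ means $a_{\lceil m\rceil}$ if $m$ is not an integer. For $\lambda=1$, the value with which IJZ work, this is their constant. It is asymptotic to $(\lambda\Gamma(\alpha)m)^{1/\alpha}$ when $a_n\sim n^{1/\alpha}$. Under (3.1) we have $a_{m,n}\to\infty$ and
$$n\theta\,\Gamma(\alpha)H(a_{m,n})\to1. \tag{3.2}$$

We record two standard consequences of (3.1). The first is Potter's bound: for $0<r<\alpha<s$ there are $C$ and $t_0$ such that
$$H(t/z)/H(t)\le C\max(z^r,z^s),\qquad t\ge t_0,\ z>0. \tag{3.3}$$
For $t/z\ge t_0$ this is Theorem 1.5.6 of Bingham et al. (1987). For $t/z<t_0$, the case just quoted bounds the left side by $1/H(t)\le C(t/t_0)^s/H(t_0)\le Cz^s/H(t_0)$, so it suffices to enlarge $C$.

The second lets us replace $a_n$ by a continuous parameter. With $j=j(t)=\lfloor1/H(t)\rfloor$,
$$jH(t)\to1\quad\text{and}\quad c_t:=a_j/t\to1\qquad\text{as }t\to\infty. \tag{3.4}$$
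Indeed, $H(c_tt)/H(t)\to1$, while $H$ is monotone and $H(ct)/H(t)\to c^{-\alpha}$ for each $c>0$.

The result for the mean is as follows.

**Theorem 3.1.** *Let $(X_i)_{i\ge1}$ be i.i.d. real random variables and $a_n$ positive constants such that $a_n^{-1}\sum_{i=1}^n(X_i-EX_1)\to_{\mathrm d}\mathscr S$, where $\mathscr S$ is non-degenerate and $\alpha$-stable, $1<\alpha<2$. Let $\bar X=\sum_{i=1}^nX_i/n$. If $m\to\infty$ and $m/n\to0$, then*
$$\mathscr L\Big(a_{m,n}^{-1}\sum_{i=1}^nZ_{i,n}(X_i-\bar X)\,\Big|\,X\Big)\xrightarrow{\mathrm P}\mathscr L(\mathscr S).$$

We deduce this from Proposition 4.1 in the Appendix.

## 4. Bootstrapping products and point processes

The next proposition is the core of both theorems. Its hypothesis implies $E\prod_{i\le n}k(X_i/a_n)\to \mathrm e^{-\psi}$, and its conclusion is that the bootstrap reproduces this limit.

**Proposition 4.1.** *Assume (3.1), $m\to\infty$ and $m/n\to0$. Let $k:\mathbb R^d\to\mathbb C$ be measurable with $|k|\le1$, put $\rho(t)=1-Ek(X_1/t)$, and suppose that*
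$$\rho(t)/H(t)\to\psi\in\mathbb C\qquad\text{as }t\to\infty. \tag{4.1}$$
*Then*
$$\Phi_n:=E\Big(\prod_{i=1}^nk(Z_{i,n}X_i/a_{m,n})\,\Big|\,X\Big)\to \mathrm e^{-\psi}\quad\text{in }L^2 .$$

**Proof.** Write $b=a_{m,n}$ and $Z=Z_{1,n}$. By independence, $\Phi_n=\prod_{i=1}^n(1-u_i)$, where the variables
$$u_i=\int\big(1-k(zX_i/b)\big)\,P(Z\in\mathrm dz),\qquad i=1,\dots,n,$$
are i.i.d. By (1.1), $E|1-k(X_1/t)|^2\le2|\rho(t)|$. Fubini's theorem and Minkowski's integral inequality therefore give
$$Eu_1=E\rho(b/Z),\qquad \sqrt{E|u_1|^2}\le E\sqrt{2|\rho(b/Z)|}. \tag{4.2}$$

Both right-hand sides have the form $Eg(b/Z)$, where $g$ is bounded and $g(t)/H(t)^q$ has a finite limit $\ell$ as $t\to\infty$. In the first $q=1$, and in the second $q=1/2$. For any such $g$, (2.1) gives
$$\frac{Eg(b/Z)}{\theta H(b)^q}=\frac1{\Gamma(1+\theta)}\int_0^\infty\frac{g(b/z)}{H(b)^q}\,z^{\theta-1}\mathrm e^{-z}\,\mathrm dz\to\ell\,\Gamma(q\alpha) \tag{4.3}$$
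by dominated convergence. Indeed, the integrand tends to $\ell z^{q\alpha-1}\mathrm e^{-z}$. Also $|g|/H^q$ is bounded on $(0,\infty)$, because $H$ is positive and non-increasing. So by (3.3), once $b\ge t_0$ and $\theta\le1$, the integrand is dominated by a constant multiple of the integrable function $(z^{qr-1}+z^{qs-1})(1+z)\mathrm e^{-z}$.

From (4.2), (4.3) and (3.2),
$$nEu_1\to\psi,\qquad nE|u_1|^2=\mathrm O\big(n\theta^2H(b)\big)=\mathrm O(\theta)\to0. \tag{4.4}$$
Consequently
$$E\Phi_n=(1-Eu_1)^n\to \mathrm e^{-\psi},\qquad E|\Phi_n|^2=\big(1-2\operatorname{Re}Eu_1+E|u_1|^2\big)^n\to|\mathrm e^{-\psi}|^2,$$
and so $E|\Phi_n-\mathrm e^{-\psi}|^2\to0$. □

Taking $k=\mathrm e^{-f}$ gives the point process theorem, for every $\alpha>0$ and in every dimension. Point processes are defined on $\mathbb E$, so points at the origin are discarded.

**Theorem 4.1.** *Let $(X_i)_{i\ge1}$ be i.i.d. in $\mathbb R^d$ and satisfy (3.1). Suppose that*
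$$nP(a_n^{-1}X_1\in\cdot)\xrightarrow{\mathrm v}\mu \tag{4.5}$$
*for a Radon measure $\mu$ on $\mathbb E$, and let $N_\mu$ be a Poisson random measure with mean measure $\mu$. If $m\to\infty$ and $m/n\to0$, then*
$$\mathscr L\Big(\sum_{i=1}^n\delta_{Z_{i,n}X_i/a_{m,n}}\,\Big|\,X\Big)\xrightarrow{\mathrm P}\mathscr L(N_\mu).$$

**Proof.** Let $f\ge0$ be continuous with compact support in $\mathbb E$, and set $f(0)=0$, $k=\mathrm e^{-f}$ and $h=1-k$. As $c\to1$, the functions $h(c\,\cdot)$ converge uniformly to $h$, with supports in a fixed compact subset of $\mathbb E$. So by (3.4) and (4.5),
$$\frac{\rho(t)}{H(t)}=\frac{jEh(c_tX_1/a_j)}{jH(t)}\to\int h\,\mathrm d\mu .$$
Now $\Phi_n$ is the conditional Laplace functional of the bootstrap point process at $f$. By Proposition 4.1 it converges in $L^2$ to $\exp\{-\int(1-\mathrm e^{-f})\,\mathrm d\mu\}=E\mathrm e^{-N_\mu(f)}$. Apply Lemma 2.1. □

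### 4.1. Remarks

1. The statement in IJZ is the case $d=1$, with $\mu(x,\infty]=px^{-\alpha}$ and $\mu[-\infty,-x)=(1-p)x^{-\alpha}$ for $x>0$, where $p\in[0,1]$. There $nH(a_n)\to1$ follows from (4.5), and the limit has the usual representation
$$N_\mu\overset{\mathrm d}{=}\sum_{i=1}^\infty\delta_{\Delta_i\Gamma_i^{-1/\alpha}} .$$
Here the $\Gamma_i$ are the arrival times of a unit rate Poisson process, and the $\Delta_i$ are i.i.d. signs, independent of these times, with $P(\Delta_1=1)=p$. The case $d>1$ is the extension that IJZ use for convex hulls.

2. Both theorems remain true with $\lambda mW_{i,n}$ in place of $Z_{i,n}$, where $W_{i,n}=Z_{i,n}/S_n$ are the Dirichlet weights. The change multiplies every weight by $\lambda m/S_n$, which is independent of $X$ and tends to 1 in probability.

3. The variance estimate in the Appendix of IJZ, to which their point process proof also refers, contains the factor $E|X_1|^\alpha$. This moment is infinite for Pareto and stable observations, among others. The bound in (4.2) needs no moment assumption, so the present proof covers these laws.

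## Appendix A. Proof of Theorem 3.1

Shifting the data changes neither the hypothesis nor the conclusion, so assume $EX_1=0$. In the domain of attraction of a stable law with index $\alpha<2$, the tail $H$ is regularly varying with index $-\alpha$, and $nH(a_n)$ has a finite positive limit (Feller, 1971, Section XVII.5). Multiplying $a_n$ by a constant and dividing $\mathscr S$ by the same constant, we may assume (3.1).

Let $\phi$ be the characteristic function of $X_1$, and write $E\mathrm e^{\mathrm iv\mathscr S}=\mathrm e^{-\psi(v)}$ with $\psi$ continuous and $\psi(0)=0$. By hypothesis, $\phi(v/a_n)^n\to \mathrm e^{-\psi(v)}$ locally uniformly in $v$. Taking continuous logarithms gives $n(1-\phi(v/a_n))\to\psi(v)$, again locally uniformly. Fix $v$ and let $k(x)=\mathrm e^{\mathrm ivx}$. By (3.4),
$$\frac{\rho(t)}{H(t)}=\frac{j\big(1-\phi(c_tv/a_j)\big)}{jH(t)}\to\psi(v).$$
With $T_n=\sum_{i=1}^nZ_{i,n}X_i/a_{m,n}$, Proposition 4.1 now yields
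$$E(\mathrm e^{\mathrm ivT_n}|X)\to E\mathrm e^{\mathrm iv\mathscr S}\quad\text{in }L^1. \tag{A.1}$$

The statistic in the theorem is $T_n-R_n$, where $R_n=S_n\bar X/a_{m,n}$. Since $ES_n=\lambda m$ and $\bar X=\mathrm O_P(a_n/n)$, we have $R_n=\mathrm O_P\big((m/n)(a_n/a_m)\big)$. Because $H(a_n)/H(a_m)\sim m/n\to0$, eventually $a_m\le a_n$. Then (3.3), with $1<r<\alpha$, $t=a_m$ and $z=a_m/a_n$, gives $m/n=\mathrm O\big((a_m/a_n)^r\big)$. Hence
$$R_n=\mathrm O_P\big((m/n)^{1-1/r}\big)=\mathrm o_P(1).$$
It follows that $E|\mathrm e^{-\mathrm ivR_n}-1|\to0$, so (A.1) also holds for $T_n-R_n$. Apply Lemma 2.1. □
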